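# Optimal Width Exponents for Compressing Norm-Bounded Multi-Output ReLU Networks via Hausdorff Approximation of Minkowski Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with one hidden layer can be compressed by approximating its zonotopes, which are Minkowski sums of segments. In deeper layers the segments are replaced by polytopes of unbounded complexity. We prove that this does not change the optimal rate. Every Minkowski sum of convex bodies in $\mathbb R^{d+1}$ whose radii sum to one is within Hausdorff distance $O(\sqrt d\,K^{-1/2-3/(2d)})$ of a nonnegative combination of $K$ of its summands. This extends the theorem of Bourgain–Lindenstrauss, Matoušek and Siegel from segments to arbitrary convex bodies.

We then compress deep ReLU networks with fixed input dimension $d$ and arbitrary widths, biases and number of outputs. At fixed depth, if the product of the Frobenius norms is bounded, $K$ neurons per layer give uniform error $O(K^{-1/2-3/(2d)})$ on the unit ball. If the product of the spectral norms is bounded, they give error $O(K^{-1/2-1/d})$, with the constant and the required $K$ polynomial in the depth and the stable ranks. When the number of outputs is unrestricted, each exponent is optimal in its setting.

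## 1 Introduction

Tropical geometry (Maclagan & Sturmfels, 2015) describes convex piecewise linear functions through their Newton polytopes. Every neuron of a ReLU network is a difference of two such functions (Zhang et al., 2018), and the weighted sums formed by a layer correspond to Minkowski sums of polytopes.

Misiakos et al. (2022) applied this correspondence to structured compression. They bounded the error between two networks with one hidden layer by Hausdorff distances of zonotopes, and reduced the zonotopes by running K-means on their generators. Fotopoulos et al. (2024) refined both the bound and the algorithm. These methods are applied to deep networks layer by layer, but their bounds concern one hidden layer and give no rate in the number $K$ of remaining neurons. Two obstacles arise. The generators of a deep layer are not segments, and all outputs of a layer must share the same $K$ neurons.

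For one zonotope in $\mathbb R^{d+1}$ the optimal rate is $K^{-\gamma}$, where

$$\gamma=\frac12+\frac{3}{2d}.$$

The lower bound is due to Bourgain et al. (1989). The upper bound was developed by Bourgain & Lindenstrauss (1988) and Matoušek (1996), and completed by Siegel (2023). Their proofs use the geometry of segments and hyperplanes. When the dimension grows, $O(d/\varepsilon^2)$ segments give relative error $\varepsilon$ (Reis & Rothvoss, 2026). Up to logarithms, the same number suffices for general symmetric summands (Jambulapati et al., 2023), which is the Monte Carlo rate $K^{-1/2}$.

The guarantees we know for norm-bounded deep ReLU networks also come from sampling and are no faster than $K^{-1/2}$ (E & Wojtowytsch, 2020; Hsu et al., 2021). Wang et al. (2026) compress deep networks by matching Taylor expansions, which requires smooth activations.

**Contributions** We remove both obstacles.

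- We prove the rate $K^{-\gamma}$, without logarithmic factors, for Minkowski sums of arbitrary convex bodies. This determines the optimal dependence on $\varepsilon$ for sparsifying sums of seminorms in every fixed dimension.
- We bound the error of reducing a hidden layer, at any depth, to $K$ of its neurons. The bound depends on the radii of the neurons' Newton polytopes and on the singular values of the outgoing matrix. For fixed $d$ it is sharp in the worst case for every choice of singular values.
- For deep networks with fixed input dimension and unrestricted number of outputs, we determine two optimal exponents. The exponent is $\frac12+\frac3{2d}$ at fixed depth with bounded Frobenius norms. It is $\frac12+\frac1d$ for bounds relative to the product of spectral norms that are polynomial in the depth and the stable ranks.

Our main observation is that one should cluster the vertices of the whole Minkowski sum, instead of its generators. On each cluster, all the summands together are then almost linear in mean square.

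## 2 Background on Tropical Geometry

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_V$ for the orthogonal projection onto $V$. The unit ball of $\mathbb R^d$ is $\mathcal B$ and the unit sphere of $\mathbb R^{d+1}$ is $\mathbb S$, where $d\ge1$. The letter $c$ denotes sufficiently large absolute constants, and $c_d$ denotes constants that depend only on $d$.

**Tropical polynomials** A tropical polynomial is a function $p(x)=\max_i\{a_i^Tx+b_i\}$. Its Newton polytope is $\mathrm{conv}\{a_i\}$. The polynomial is $\omega$-Lipschitz exactly when this polytope lies in the centered ball of radius $\omega$.

**Minkowski sums** By a convex body we mean a nonempty compact convex set. Its support function is $h_P(x)=\max_{z\in P}z^Tx$. Minkowski addition $\oplus$ adds support functions, and the Hausdorff distance in $\mathbb R^{d+1}$ is

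$$\mathcal H(P,\tilde P)=\max_{x\in\mathbb S}|h_P(x)-h_{\tilde P}(x)|.$$

This is the usual distance between bodies, as in Fotopoulos et al. (2024). Misiakos et al. (2022) used the distance between vertex sets.

### 2.1 Tropical Geometry of Deep Networks

**Network equations** Let $\sigma(t)=\max(t,0)$. A network with $L$ hidden layers computes

$$f^0(x)=x,\qquad f^\ell=\sigma(W_\ell f^{\ell-1}+b_\ell)\quad(1\le\ell\le L),\qquad v=W_{L+1}f^L. \tag{1}$$

**Tropical radius** We say that a function has *tropical radius at most* $\omega$ if it equals $p-q$, where $p,q$ are convex and $\omega$-Lipschitz. For tropical polynomials this bounds the size of the two Newton polytopes, but not their number of vertices.

**Proposition 1.** *Let $\omega^1$ be the vector of row norms of $W_1$, and let $\omega^\ell=|W_\ell|\,\omega^{\ell-1}$, with entrywise absolute values. Then $f^\ell_i$ has tropical radius at most $\omega_i^\ell$, and $\|\omega^\ell\|\le\prod_{k\le\ell}\|W_k\|_F$.*

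## 3 Approximation of Minkowski Sums

**Theorem 1.** *Let $K\ge cd$, and let $P_1,\dots,P_n\subset\mathbb R^{d+1}$ be convex bodies, with $P_i$ contained in the centered ball of radius $\omega_i$. There are weights $w_i\ge0$, at most $K$ of them nonzero, such that $\sum_iw_i\omega_i=\sum_i\omega_i$ and*

$$\mathcal H\Big(\bigoplus_iP_i,\ \bigoplus_iw_iP_i\Big)\le c\sqrt d\,K^{-\gamma}\sum_i\omega_i .$$

*The same conclusion holds for $\max_{\mathcal B}|\sum_ip_i-\sum_iw_ip_i|$ when the $p_i$ are convex $\omega_i$-Lipschitz functions on $\mathbb R^d$.*

For $K<cd$ the Hausdorff bound holds trivially with zero weights.

**Corollary 1.** *Let $0<\varepsilon<1$. Every finite sum of seminorms on $\mathbb R^{d+1}$ is approximated everywhere, within a factor $1\pm\varepsilon$, by a nonnegative combination of at most $cd^4\varepsilon^{-2d/(d+3)}$ of its terms.*

By Bourgain et al. (1989), these exponents are already optimal for zonotopes close to the Euclidean ball.

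**Flat maps** The proofs rest on one property. Let $X$ be $\mathcal B$ or $\mathbb S$. Call a map on $X$ *elementary* if it is affine, for $X=\mathcal B$, or linear, for $X=\mathbb S$. In both cases its values span at most $d+1$ dimensions.

For $\alpha\in\{1,3/2\}$, a map $f:X\to\mathbb R^n$ is *$(\alpha,M)$-flat* if $X$ has a metric $\varrho$ such that:

1. For every $0<\delta\le80$, the space $(X,\varrho)$ has a $\delta$-net of at most $(80/\delta)^d$ points.
2. For every $y\in X$ there is an elementary map $\Lambda_y$ with $\|f(x)-\Lambda_y(x)\|\le M\varrho(x,y)^\alpha$ for all $x\in X$.

An $M$-Lipschitz map on $\mathcal B$ is $(1,M)$-flat, using the Euclidean metric and constant maps $\Lambda_y$. Convexity improves the exponent.

**Proposition 2.** *If each $f_i$ has tropical radius at most $\omega_i$, then $f=(f_1,\dots,f_n)$ is $(3/2,\|\omega\|)$-flat on $\mathcal B$. The same holds on $\mathbb S$ if each $f_i$ is the support function of a body in the centered ball of radius $\omega_i$.*

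The metric comes from the polytope approximation method of Dudley (1974) and Bronshtein & Ivanov (1975), applied to a weighted sum of all the Newton polytopes. We then remove a constant fraction of the summands at a time by partial coloring, following Matoušek (1996) and Siegel (2023).

## 4 Neural Network Compression

**Compression problem** A *selection matrix* $S$ keeps some coordinates and multiplies them by positive numbers. It commutes with $\sigma$. To compress a layer $f$ with outgoing matrix $C$, we replace $Cf$ by $CRSf$, where $S$ has at most $K$ rows and $R$ refits the outgoing weights. This format is common in practice, see for example Chee et al. (2022).

Refitting is necessary when there are many outputs. Take $n=2K$ copies of the neuron $\sigma(x_1)/\sqrt n$ and $C=I/\sqrt n$. Deleting and rescaling neurons then leaves an error of at least $1/(2\sqrt K)$.

**Weight norms** For $r\ge1$ define

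$$\|W\|_{[r]}=\max\{\|W\|,\ \|W\|_F/\sqrt r\}.$$

This is the Frobenius norm when $r=1$. It is the spectral norm when $r$ is at least the stable rank $\|W\|_F^2/\|W\|^2$.

### 4.1 Compression of One Layer

A flat layer takes values near a subspace $V$ of low dimension. We split the neurons into two groups, so that on $V$ the second group determines the first. Only the prediction error then has to be balanced, in analogy with control variates in numerical integration. The incoming matrix $A$ is included so that its norm can also be controlled.

---

**Algorithm 1:** Balance and Refit, one round

1. Compute a subspace $V$ of dimension at most $k$ from the maps $\Lambda_y$ on a coarse net.
2. Among the neurons with small incoming and outgoing weights, select a set $I$ containing a constant fraction of all neurons. With $J$ its complement, require a contraction $E$ such that $u_I=Eu_J$ for all $u\in V$.
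3. Find $s\in[-1,1]^I$, with a constant fraction of entries equal to $-1$, that makes $C_I\,\mathrm{diag}(s)(f_I-Ef_J)$ uniformly small and nearly preserves the weight norms.
4. For $i\in I$, multiply neuron $i$ and its outgoing weights by $\sqrt{1+s_i}$. Subtract $C_I\,\mathrm{diag}(s)E$ from $C_J$. Delete the neurons with $s_i=-1$.

---

Appendix C.1 specifies these choices and proves that they exist.

**Proposition 3.** *There are absolute constants $c_0,\theta>0$ with the following property. Let $f:\mathcal B\to\mathbb R^n$ be $(\alpha,M)$-flat, let $C$ have $n$ columns, let $A$ have $n$ rows, and let $\omega\in\mathbb R^n$. If $d+1\le k\le n/c_0$, there are a selection matrix $S$ with at most $(1-\theta)n$ rows and a matrix $R$ such that $\|S\omega\|=\|\omega\|$,*

$$\max_{\mathcal B}\|Cf-CRSf\|\le c\sqrt{d/n}\;k^{-\alpha/d}M\|C\|_F,$$

*and, for every $r\ge1$,*

$$\|SA\|_{[r]}\le\Big(1+\frac{cr}{\sqrt n}\Big)\|A\|_{[r]},\qquad \|CR\|_{[r]}\le\Big(1+\frac{c(r+\sqrt{rk})}{\sqrt n}\Big)\|C\|_{[r]}.$$

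Repeating the round gives the following bound.

**Theorem 2.** *Let $f_1,\dots,f_n$ have tropical radii at most $\omega_1,\dots,\omega_n$. Let $C$ have singular values $\mu_1\ge\mu_2\ge\cdots$, extended by zeros. For every $K\ge cd$ there are a set $J$ of at most $K$ indices and a matrix $\tilde C$ such that*

$$\max_{x\in\mathcal B}\|Cf(x)-\tilde Cf_J(x)\|\le c\sqrt d\,K^{-\gamma}\,\|\omega\|\,\big(\mu_1^2+\dots+\mu_K^2\big)^{1/2}.$$

The theorem applies to a layer at any depth. It also covers max-pooling units, since the tropical radius of a maximum is at most the sum of the radii of its arguments.

**Remark 1.** Consider one hidden layer with $m$ outputs, nonzero slopes $a_i$ and nonzero columns $C_{:,i}$. After rescaling the neurons so that $\|a_i\|=\|C_{:,i}\|$, Theorem 2 gives an $\ell_1$ error of at most

$$c\sqrt{dm}\,K^{-\gamma}\sum_i\|C_{:,i}\|\|a_i\|.$$

In Proposition 6 of Misiakos et al. (2022), the corresponding sum has a coefficient of at least $\sqrt m/2$ as soon as two neurons are merged.

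### 4.2 Compression of All Layers

For a network (1) with nonzero weight matrices, fix $r\ge1$ and put

$$\Gamma=\prod_{\ell=1}^{L+1}\|W_\ell\|_{[r]},\qquad \tau_\ell=\frac{\|\omega^\ell\|}{\prod_{k\le\ell}\|W_k\|_{[r]}}\le r^{\ell/2}.$$

**Theorem 3.** *Let $K\ge c\,r(r+d)L^2$. By selecting neurons and refitting weights, one obtains a ReLU network $\tilde v$ of the same depth, with at most $K$ neurons in each hidden layer, such that $\|\tilde W_\ell\|_{[r]}\le(1+1/L)\|W_\ell\|_{[r]}$ for all $\ell$ and*

$$\max_{x\in\mathcal B}\|v(x)-\tilde v(x)\|\le c\,\Gamma\sqrt{\frac{dr}{K}}\ \sum_{\ell=1}^L\min\left\{\Big(\frac{rL^2}{K}\Big)^{\frac1d},\ \tau_\ell\Big(\frac{rL^2}{K}\Big)^{\frac3{2d}}\right\}.$$

No assumption is made on the original widths, the biases or the number of outputs. Taking $r=1$ gives the error bound

$$c\sqrt d\,L^{1+\frac3d}\;K^{-\frac12-\frac3{2d}}\prod_\ell\|W_\ell\|_F. \tag{2}$$

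Taking $r$ to be the largest stable rank gives

$$c\sqrt{dr}\,L\,(rL^2)^{\frac1d}\;K^{-\frac12-\frac1d}\prod_\ell\|W_\ell\|. \tag{3}$$

## 5 Lower Bounds

A *$K$-competitor* is any function whose values lie in an affine subspace of dimension at most $K$. This includes every network whose output is an affine function of $K$ neurons, whatever its depth, activations and weights.

**Theorem 4.** *Let $K\ge2$. All errors below are uniform errors on $\mathcal B$.*

*(a) For every $\mu_1\ge\dots\ge\mu_m\ge0$ there are a ReLU layer with $\|\omega\|\le1$ and a matrix $C$ with these singular values such that every choice of $J$ and $\tilde C$, with $|J|\le K$, has error at least $c_d^{-1}K^{-\gamma}(\mu_1^2+\dots+\mu_K^2)^{1/2}$.*

*(b) For every $L\ge1$ there is a network with $L$ hidden layers and $\prod_\ell\|W_\ell\|_F\le1$ on which every $K$-competitor has error at least $c_d^{-1}d^{-L/2}K^{-\gamma}$.*

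*(c) There is a network with depth at most $c_d\log^2K$, all stable ranks at most $c_d\log K$, and $\prod_\ell\|W_\ell\|\le1$, on which every $K$-competitor has error at least $K^{-1/2-1/d}/(c_d\log^2K)$.*

*The networks in (b) and (c) have at most $c_dK$ outputs.*

Thus Theorem 2 is sharp for every spectrum, and (2) is sharp for fixed $d$ and $L$. Part (c) shows that the exponent in (3) cannot be improved while the constant and the threshold on $K$ remain polynomial in $r$ and $L$. In particular, the factors $\tau_\ell$ in Theorem 3 cannot be replaced by such a polynomial.

## 6 Conclusions and Future Work

The optimal approximation rate for zonotopes holds for all Minkowski sums, and it governs the compression of norm-bounded multi-output ReLU networks at every fixed depth. Under spectral normalization, polylogarithmic depth and stable rank already force a smaller exponent.

Our results are existence theorems, and we have not studied running time or empirical performance. The gain over $K^{-1/2}$ is small when $d$ is large, and we do not claim that the factors in $d$, $r$ and $L$ are optimal. The lower bounds against arbitrary networks use a growing number of outputs. A deep network with a single output may admit a better rate if it can be rewired freely.

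## A Proofs for the Section "Background on Tropical Geometry"

### A.1 Proof of Proposition 1

*Proof.* An affine function $a^Tx+b$ has tropical radius at most $\|a\|$. If each $g_i$ has radius at most $\omega_i$, then $b+\sum_it_ig_i$ has radius at most $\sum_i|t_i|\omega_i$. To see this, exchange the two convex parts of $g_i$ when $t_i<0$.

The identity $\sigma(p-q)=\max(p,q)-q$ shows that $\sigma$ does not increase the radius. Induction proves the first claim. The second follows from $\big\||W|u\big\|\le\|W\|_F\|u\|$. $\square$

## B Proofs for the Section "Approximation of Minkowski Sums"

Besides Gaussian concentration, Appendices B and C use three known results. Gaussian measure always means standard Gaussian measure.

**Gaussian correlation** (Royen, 2014). The Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures. By continuity of measure, this includes countable intersections.

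**Partial coloring** (Rothvoss, 2017, building on Giannopoulos, 1997). There is an absolute $\beta>0$ with the following property. Let $N\ge1/\beta$. Let $\mathcal K\subset\mathbb R^N$ be closed, symmetric and convex, with Gaussian measure at least $e^{-\beta N}$, and let $H$ be a subspace of codimension at most $\beta N$. Then $\mathcal K\cap H\cap[-1,1]^N$ contains a point with at least $\beta N$ coordinates equal to $-1$.

Rothvoss assumes the measure bound for $\mathcal K\cap H$ inside $H$. This follows from ours because the central section has the largest Gaussian measure among parallel sections. He obtains coordinates equal to $\pm1$, and a change of sign makes at least half of them $-1$.

**Column selection** (Kashin and Tzafriri; see Youssef, 2014). If $U$ has $N$ columns and $1/N\le\lambda\le1/4$, there is a set $I$ of at least $\lambda N$ columns with

$$\|U_I\|\le c\big(\sqrt\lambda\,\|U\|+\|U\|_F/\sqrt N\big).$$

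### B.1 Proof of Proposition 2

*Proof.* We may assume $M=\|\omega\|>0$. Write $f_i=p_i-q_i$, with $q_i=0$ in the spherical case. List these convex functions as $g_1,\dots,g_{2n}$, and let $\lambda_j$ be the corresponding $\omega_i$. Then $\sum_j\lambda_j^2=2M^2$.

Fix a subgradient $z_j(x)$ of $g_j$ at every $x\in X$, so that $\|z_j(x)\|\le\lambda_j$. Define

$$z(x)=\frac1{2M^2}\sum_j\lambda_jz_j(x),\qquad \varrho(x,y)=\|x+z(x)-y-z(y)\|.$$

Note that $\|z(x)\|\le1$.

*Approximation.* Put $u=x-y$ and $w=z(x)-z(y)$. Let

$$\Delta_j=g_j(x)-g_j(y)-z_j(y)^Tu$$

be the gap between $g_j$ and its tangent at $y$. The subgradient inequalities at $y$ and at $x$ give

$$0\le\Delta_j\le(z_j(x)-z_j(y))^Tu\le2\lambda_j\|u\|.$$

In particular $w^Tu\ge0$. Hence $\|u\|\le\|u+w\|=\varrho(x,y)$, and $\varrho$ is a metric. Using also $4w^Tu\le\|u+w\|^2$, we get

$$\sum_j\Delta_j^2\le2\|u\|\sum_j\lambda_j(z_j(x)-z_j(y))^Tu=4M^2\|u\|\,w^Tu\le M^2\varrho(x,y)^3.$$

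Let the $i$-th coordinate of $\Lambda_y$ be the tangent of $p_i$ at $y$ minus the tangent of $q_i$ at $y$. This map is elementary, since tangents of support functions are linear. For nonnegative numbers $(\Delta-\Delta')^2\le\Delta^2+\Delta'^2$, so the second flatness condition follows.

*Nets.* A maximal $\delta$-separated set is a $\delta$-net. The points $x+z(x)$ lie in the ball of radius $2$, so one point suffices when $\delta\ge4$. For $X=\mathcal B$ and $\delta<4$, comparing volumes gives at most $(1+4/\delta)^d\le(8/\delta)^d$ points.

For $X=\mathbb S$, write $g_j=h_{G_j}$ and set $G=\bigoplus_j\frac{\lambda_j}{2M^2}G_j$. This body lies in the unit ball, and $z(x)$ maximizes $x^Tz$ over $z\in G$. Thus $x+z(x)$ is at distance exactly $1$ from $G$.

Let $\delta\le1$, and let $b$ be the volume of the unit ball of $\mathbb R^{d+1}$. The open balls of radius $\delta/2$ around $\delta$-separated points $x+z(x)$ are disjoint and lie in the shell $\{|\mathrm{dist}(\cdot,G)-1|\le\delta/2\}$. Surface area of convex bodies is monotone under inclusion, so this shell has volume at most $\delta(d+1)(5/2)^db$. The number of points is therefore at most

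$$2(d+1)(5/\delta)^d\le(20/\delta)^d.$$

For $1<\delta<4$, use a $1$-net, whose size is at most $20^d\le(80/\delta)^d$. $\square$

### B.2 A Balancing Lemma

Write $D_s=\mathrm{diag}(s)$.

**Lemma 1.** *Let $f:X\to\mathbb R^n$ be $(\alpha,M)$-flat and let $k\ge d+1$. There is a subspace $V\subset\mathbb R^n$ of dimension at most $k$ with the following properties.*

*(a) For all $x\in X$, $\mathrm{dist}(f(x),V)\le cMk^{-\alpha/d}$.*

*(b) Let $T:\mathbb R^n\to\mathbb R^N$ be linear, and let $Z$ have $N$ columns, each of norm at most $\kappa$. There is a closed symmetric convex set $\mathcal K\subset\mathbb R^N$ of Gaussian measure at least $e^{-k}$ such that every $s\in\mathcal K$ for which $ZD_sT$ vanishes on $V$ satisfies*

$$\sup_{x\in X}\|ZD_sTf(x)\|\le c\sqrt d\,\kappa\|T\|Mk^{-\alpha/d}.$$

*Proof.* Put $k_0=k/(d+1)$ and $\delta_j=80k_0^{-1/d}2^{-j}$ for $j\ge0$. Then $\delta_0\le160k^{-1/d}$. Choose $\delta_j$-nets $\mathcal N_j$ with at most $k_02^{jd}$ points. Let $V$ be the span of the values of the maps $\Lambda_y$, $y\in\mathcal N_0$. Then $\dim V\le k$, and (a) holds.

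For $j\ge1$, give each $y\in\mathcal N_j$ a parent $y'\in\mathcal N_{j-1}$ within distance $\delta_{j-1}$. Let $U_{j,y}$ be the span of the values of $T(\Lambda_y-\Lambda_{y'})$. Its dimension is at most $d+1$. Consider the seminorm

$$\varphi_{j,y}(s)=\|ZD_s\Pi_{U_{j,y}}\|.$$

It is $\kappa$-Lipschitz, because $\|ZD_su\|\le\kappa\sum_i|s_iu_i|\le\kappa\|s\|\|u\|$. For Gaussian $s$, bounding the spectral norm by the Frobenius norm gives $\mathbb E\varphi_{j,y}^2\le\kappa^2(d+1)$. Gaussian concentration therefore yields

$$\Pr\big[\varphi_{j,y}(s)>4\kappa\sqrt{jd}\,\big]\le e^{-2jd}.$$

Let $\mathcal K$ be the set where $\varphi_{j,y}\le4\kappa\sqrt{jd}$ for all $j\ge1$ and $y\in\mathcal N_j$. By Gaussian correlation, its measure is at least

$$\prod_{j\ge1}(1-e^{-2jd})^{k_02^{jd}}\ge\exp\Big(-2k_0\sum_{j\ge1}(2/e^2)^{jd}\Big)\ge e^{-k}.$$

Fix $x\in X$ and an integer $t$. Choose $y_t\in\mathcal N_t$ within distance $\delta_t$ of $x$, and let $y_{t-1},\dots,y_0$ be its successive parents. Then $\varrho(x,y_j)\le2\delta_j$ for every $j$. Write

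$$f(x)=\Lambda_{y_0}(x)+\sum_{j=1}^t(\Lambda_{y_j}-\Lambda_{y_{j-1}})(x)+(f-\Lambda_{y_t})(x).$$

The first term lies in $V$, and the last tends to zero as $t\to\infty$. The $j$-th term of the sum has norm at most $2M(4\delta_j)^\alpha$, and $T$ maps it into $U_{j,y_j}$. For $s$ as in (b), it follows that

$$\|ZD_sTf(x)\|\le\sum_{j\ge1}4\kappa\sqrt{jd}\cdot\|T\|\cdot2M(4\delta_j)^\alpha\le c\sqrt d\,\kappa\|T\|Mk^{-\alpha/d}.\qquad\square$$

### B.3 Proof of Theorem 1

*Proof.* Normalize so that $\sum_i\omega_i=1$. If this sum is zero, the bodies are all $\{0\}$ or the functions are all constant, and at most one term is needed. Suppose $n>K$.

Let $p_i=h_{P_i}$ in the geometric case. Put $t_i=\sqrt{\omega_i+1/n}$ and $f_i=p_i/t_i$. Since $\sum_i(\omega_i/t_i)^2\le1$, Proposition 2 shows that $f$ is $(3/2,1)$-flat.

The set $I=\{i:\omega_i\le2/n\}$ has at least $n/2$ elements. Apply Lemma 1 with $k=\beta n/4$, which is at least $d+1$ because $n>cd$. Take $T$ to be restriction to $I$, take $Z$ to be the row $(t_i)_{i\in I}$, and take $\kappa=\sqrt{3/n}$. Define

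$$H=\Big\{s\in\mathbb R^I:\ \sum_{i\in I}s_i\omega_i=0,\quad \sum_{i\in I}s_it_iu_i=0\ \text{ for all }u\in V\Big\}.$$

Its codimension is at most $k+1\le\beta|I|$. Partial coloring gives $s\in\mathcal K\cap H\cap[-1,1]^I$ with at least $\beta n/2$ entries equal to $-1$.

For $i\in I$, multiply the $i$-th summand and $\omega_i$ by $1+s_i$. This removes at least $\beta n/2$ summands and preserves $\sum_i\omega_i$. By Lemma 1, the uniform error is

$$\sup_X\Big|\sum_{i\in I}s_ip_i\Big|\le c\sqrt d\,n^{-\gamma}.$$

Repeat until at most $K$ summands remain. The values of $n$ used decrease geometrically and all exceed $K$. Since $\gamma\ge1/2$, the errors sum to at most $c\sqrt d\,K^{-\gamma}$. $\square$

### B.4 Proof of Corollary 1

*Proof.* The seminorms are support functions of symmetric bodies $P_i$. Let $P=\bigoplus_iP_i$. By John's theorem, after a linear change of coordinates $P$ contains the unit ball of its span and has radius at most $\sqrt{d+1}$.

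By symmetry, the radius of $P_i$ is at most $\sum_jh_{P_i}(e_j)$. The radii therefore sum to at most $(d+1)^{3/2}$. Theorem 1 gives Hausdorff error at most $cd^2K^{-\gamma}$, which is at most $\varepsilon$ for the stated number of terms. All the bodies lie in the span of $P$, and on that span $\|x\|\le h_P(x)$. This gives relative error at most $\varepsilon$. $\square$

## C Proofs for the Section "Neural Network Compression"

### C.1 Proof of Proposition 3

*Proof.* Write $\mathbf c_i$ for the columns of $C$ and $\mathbf a_i^T$ for the rows of $A$. Take $V$ from Lemma 1, and put $\kappa=2\|C\|_F/\sqrt n$.

*Selection.* By Markov's inequality, at least $n/2$ indices satisfy both

$$\|\mathbf c_i\|\le\kappa\qquad\text{and}\qquad\|\mathbf a_i\|\le2\|A\|_F/\sqrt n.$$

The corresponding columns of $\Pi_V$ form a matrix with spectral norm at most $1$ and Frobenius norm at most $\sqrt k$. Apply column selection to it with a small absolute $\lambda$. If $c_0$ is large enough, we obtain a set $I$ of at least $\lambda n/2$ such indices with $\|(\Pi_V)_I\|\le1/\sqrt2$.

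Let $J=[n]\setminus I$. For $u\in V$ we have $\|u_I\|^2\le\|u\|^2/2$, and hence $\|u_I\|\le\|u_J\|$. Thus $u_J\mapsto u_I$ is a well-defined linear contraction on $\{u_J:u\in V\}$. Extend it by zero on the orthogonal complement to obtain $E:\mathbb R^J\to\mathbb R^I$. Then $\|E\|\le1$ and $\|E\|_F^2\le k$. The map

$$Tu=u_I-Eu_J$$

vanishes on $V$ and has norm at most $\sqrt2$.

*Balancing.* Take $\mathcal K$ from Lemma 1(b), with this $T$ and $Z=C_I$. Let $\mathcal K'$ be the set of $s\in\mathbb R^I$ satisfying

$$\|C_ID_sE\|_F\le3\kappa\sqrt k,\qquad\Big\|\sum_{i\in I}s_i\mathbf c_i\mathbf c_i^T\Big\|_F\le\frac{6\|C\|_F^2}{\sqrt n},\qquad\Big\|\sum_{i\in I}s_i\mathbf a_i\mathbf a_i^T\Big\|_F\le\frac{6\|A\|_F^2}{\sqrt n}.$$

For Gaussian $s$, the three left sides have second moments at most $\kappa^2k$, $4\|C\|_F^4/n$ and $4\|A\|_F^4/n$. Each inequality therefore fails with probability at most $1/9$. By Gaussian correlation, $\mathcal K\cap\mathcal K'$ has measure at least $e^{-k-1}$.

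Let $H$ be defined by the three equations

$$\sum_{i\in I}s_i\omega_i^2=\sum_{i\in I}s_i\|\mathbf c_i\|^2=\sum_{i\in I}s_i\|\mathbf a_i\|^2=0.$$

For large $c_0$ we have $3\le k+1\le\beta|I|$. Partial coloring gives $s\in\mathcal K\cap\mathcal K'\cap H\cap[-1,1]^I$ with at least $\theta n$ entries equal to $-1$, where $\theta=\beta\lambda/2$.

*Refitting.* Extend $s$ by zero on $J$. Let $S$ multiply coordinate $i$ by $\sqrt{1+s_i}$ and delete the coordinates with $s_i=-1$. It leaves the coordinates in $J$ unchanged. Define $R$ by

$$Ru=S^Tu-D_sEu_J,$$

where the last vector is extended by zero outside $I$. Then

$$CRSf=Cf+C_ID_sf_I-C_ID_sEf_J=Cf+C_ID_sTf.$$

Lemma 1(b) gives the error bound.

*Norms.* Since $s\in H$, we have $\|S\omega\|=\|\omega\|$, $\|SA\|_F=\|A\|_F$ and $\|CS^T\|_F=\|C\|_F$. Since $s\in\mathcal K'$,

$$\|SA\|^2\le\|A\|^2+\frac{6\|A\|_F^2}{\sqrt n}\le\Big(1+\frac{6r}{\sqrt n}\Big)\|A\|_{[r]}^2,$$

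and the same estimate holds for $CS^T$ in terms of $C$. Finally,

$$\|CR-CS^T\|_{[r]}\le\|C_ID_sE\|_F\le6\sqrt{rk/n}\,\|C\|_{[r]}.$$

These estimates prove both norm bounds. $\square$

### C.2 Repeated Rounds

**Lemma 2.** *Let $r\ge1$, $0<\eta\le1$ and $K\ge c\,r(r+d)/\eta^2$. Let $f:\mathcal B\to\mathbb R^n$, let $C$ have $n$ columns and let $A$ have $n$ rows. Suppose that one of the following holds.*

*(i) The $f_i$ have tropical radii at most $\omega_i$, $M=\|\omega\|$ and $\alpha=3/2$.*

*(ii) $f=\sigma(Ag+b)$ for a Lipschitz map $g$, $M=\|A\|_{[r]}\mathrm{Lip}(g)$ and $\alpha=1$.*

*Then there are a selection matrix $S$ with at most $K$ rows and a matrix $R$ such that $\|SA\|_{[r]}\le(1+\eta)\|A\|_{[r]}$, $\|CR\|_{[r]}\le(1+\eta)\|C\|_{[r]}$, and*

$$\max_{\mathcal B}\|Cf-CRSf\|\le c\sqrt{\frac{dr}K}\Big(\frac r{\eta^2K}\Big)^{\alpha/d}M\|C\|_{[r]}.$$

*Proof.* Put $k=\eta^2K/(c_1r)$, where $c_1\ge c_0$ is a large absolute constant. Choosing the constant in the hypothesis large relative to $c_1$ ensures $d+1\le k\le K/c_0$. In case (ii), set $\omega=0$.

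While more than $K$ neurons remain, apply Proposition 3 and replace $(f,C,A,\omega)$ by $(Sf,CR,SA,S\omega)$. The new layer is again flat. In case (i) its radii are at most the entries of $S\omega$, and $\|S\omega\|=M$. In case (ii) it equals $\sigma(SAg+Sb)$, which is $\|SA\|\mathrm{Lip}(g)$-Lipschitz.

The widths $n_t$ at which rounds are applied decrease geometrically and exceed $K$. Hence $\sum_tn_t^{-1/2}\le cK^{-1/2}$. Throughout the process, the two norms therefore grow by a factor of at most

$$\exp\Big(\frac{c(r+\sqrt{rk})}{\sqrt K}\Big)\le1+\eta,$$

by the choice of $k$ and the lower bound on $K$. In every round the flatness constant is thus at most $2M$, and the outgoing matrix has Frobenius norm at most $2\sqrt r\|C\|_{[r]}$. Summing the errors from Proposition 3 proves the claim, since a product of selection matrices is a selection matrix. $\square$

### C.3 Proof of Theorem 2

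*Proof.* Put $\bar\mu=(\mu_1^2+\dots+\mu_K^2)^{1/2}$, so that $\mu_{K+1}\le\bar\mu/\sqrt K$. Let $C^{(K)}$ be the truncated singular value decomposition of $C$ of rank at most $K$. Take $V$ from Proposition 2 and Lemma 1 with $k=K$, and set

$$\hat C=C^{(K)}+(C-C^{(K)})\Pi_V.$$

Then $\|\hat C\|_F\le\bar\mu+\mu_{K+1}\sqrt K\le2\bar\mu$. By Lemma 1(a),

$$\|Cf(x)-\hat Cf(x)\|\le\mu_{K+1}\,\mathrm{dist}(f(x),V)\le c\bar\mu\|\omega\|K^{-\gamma}.$$

Apply Lemma 2(i) to $\hat C$, with $r=\eta=1$ and $A=0$, and add the two errors. $\square$

### C.4 Proof of Theorem 3

*Proof.* Let $\eta=1/(3L)$, and let $S_{L+1}$ and $R_0$ be identity matrices. Compress the layers in the order $\ell=L,\dots,1$. When layer $\ell$ is treated, it and all earlier layers still compute their original functions.

Apply Lemma 2 with $f=f^\ell$, $A=W_\ell$ and $C=S_{\ell+1}W_{\ell+1}$, using the case that gives the smaller bound. Call the resulting matrices $S_\ell$ and $R_\ell$. Because $S_\ell$ commutes with $\sigma$, replacing $Cf^\ell$ by $CR_\ell S_\ell f^\ell$ again gives a ReLU network. The final parameters are

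$$\tilde W_\ell=S_\ell W_\ell R_{\ell-1},\qquad\tilde b_\ell=S_\ell b_\ell.$$

Each matrix is changed at most twice, so its norm grows by a factor of at most $(1+\eta)^2\le1+1/L$.

At step $\ell$, Lemma 2 bounds the change in the input to layer $\ell+1$, which is the output when $\ell=L$. In that bound, $\|C\|_{[r]}\le2\|W_{\ell+1}\|_{[r]}$. Moreover,

$$M=\tau_\ell\prod_{k\le\ell}\|W_k\|_{[r]}\ \text{ in case (i)},\qquad M\le\prod_{k\le\ell}\|W_k\|_{[r]}\ \text{ in case (ii)}.$$

The later layers, which are already compressed, amplify this change by at most

$$\prod_{k\ge\ell+2}\|\tilde W_k\|\le e\prod_{k\ge\ell+2}\|W_k\|_{[r]}.$$

Multiplying these bounds and summing over $\ell$ proves the theorem. $\square$

## D Proofs for the Section "Lower Bounds"

### D.1 A Well-Conditioned Layer

**Lemma 3.** *Let $n=q^d$ for an integer $q\ge1$. There is a layer $f(x)=\sigma(Ax+b)$ with $n$ neurons and $\|A\|_F\le1$ such that every matrix $Z$ with $n$ columns satisfies*

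$$\max_{x\in\mathcal B}\|Zf(x)\|\ge c_d^{-1}n^{-\gamma}\|Z\|_F.$$

*Proof.* Work first on the box $Q=[-1,d+1]\times[0,1]^{d-1}$, with coordinates $u=(u_1,u')$. Index the neurons by $t\in\{0,\dots,q-1\}$ and $\nu\in\{0,\dots,q-1\}^{d-1}$, and consider

$$g(u)=\sum_{t,\nu}z_{t,\nu}\,\sigma\Big(u_1-\frac{t+\nu^Tu'}q\Big).$$

For fixed $u'$, all breakpoints lie in $[0,d]$. Fix a smooth function $\chi$ that is supported in $(-1,d+1)$ and equals $1$ on $[0,d]$. For $l=q,\dots,2q-1$, integrating by parts twice gives

$$G_l(u'):=\int g(u_1,u')\big(\chi(u_1)e^{2\pi\mathrm ilu_1}\big)''du_1=\sum_{t,\nu}z_{t,\nu}\,e^{2\pi\mathrm ilt/q}\,e^{2\pi\mathrm i(l/q)\nu^Tu'}.$$

The last exponentials, indexed by $\nu$, are orthogonal on $[0,q/l]^{d-1}$. This box lies in $[0,1]^{d-1}$ and has volume at least $2^{1-d}$. Using this orthogonality and then the discrete Parseval identity in $t$, we obtain

$$\sum_l\int_{[0,1]^{d-1}}|G_l|^2\,du'\ge2^{1-d}q\|z\|^2.$$

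On the other hand, $G_l$ is a combination of Fourier coefficients of $g\chi$, $g\chi'$ and $g\chi''$, with multipliers of size $O(q^2)$. Bessel's inequality on $[-1,d+1]$ gives

$$\sum_l|G_l(u')|^2\le c_dq^4\int g^2\,du_1.$$

Hence $\int_Qg^2\ge c_d^{-1}q^{-3}\|z\|^2$.

Substitute $u=(d+2)x$, which places $Q$ inside $\mathcal B$, and divide each neuron by $(d+2)\sqrt{dn}$. Then $\|A\|_F\le1$. The mean of $(z^Tf)^2$ over the rescaled box is at least

$$c_d^{-1}n^{-1}q^{-3}\|z\|^2=c_d^{-1}n^{-2\gamma}\|z\|^2.$$

Sum this inequality over the rows $z^T$ of $Z$. $\square$

### D.2 Proof of Theorem 4(a) and (b)

*Proof.* Take the layer of Lemma 3, where $q$ is the smallest power of two with $n=q^d\ge2(K+1)$. Then $n\le c_dK$.

(a) Suppose first that $m\le n$. Let $C$ be $\mathrm{diag}(\mu_1,\dots,\mu_m)$ times the first $m$ rows of an orthogonal Hadamard matrix. All columns of $C$ have the same norm. Every approximation error has the form $Zf$, where $Z$ agrees with $C$ on at least $n/2$ columns. Thus $\|Z\|_F\ge\|C\|_F/\sqrt2$, and Lemma 3 gives the claim.

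If $m>n$, use this construction for the first $n$ singular values. Append the remaining ones in a diagonal block attached to identically zero neurons. Since $n\ge K$, the same bound follows.

(b) Take $C=I/\sqrt n$, so that $\|C\|_F=1$. The values of a $K$-competitor lie in a linear subspace $Y$ of dimension at most $K+1\le n/2$. Its error is at least

$$\max_{\mathcal B}\|\Pi_{Y^\perp}Cf\|\ge c_d^{-1}n^{-\gamma}\|\Pi_{Y^\perp}C\|_F\ge c_d^{-1}K^{-\gamma}.$$

For $L>1$, precede this layer by $L-1$ layers with identity matrices that carry $x+\mathbf 1\ge0$, and absorb the shift into the last bias. Each added matrix has Frobenius norm $\sqrt d$. Dividing the output by $d^{(L-1)/2}$ completes the proof. $\square$

### D.3 Proof of Theorem 4(c)

*Proof.* Call the product of the spectral norms of a network its *cost*. Cost is submultiplicative under composition, when adjacent affine maps are merged.

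On a bounded set, projection onto a half-space is computed by one hidden layer of cost $1$. One rotates the normal onto a coordinate axis, clips that coordinate, and passes the other coordinates through using large biases. This observation also appears in Goujon (2026). We combine it with repeated folding, as in Montúfar et al. (2014).

Let $q\ge2$ be the smallest integer with $n=2^{dq}\ge2(K+1)$. Put $D=dq$ and $\delta=2^{-q}/\sqrt q$.

*One fold.* Write $e(\psi)=(\cos\psi,\sin\psi)$ and $\phi=\pi/(2q)$. Start from $(t,0)\in\mathbb R^2$. For $j=1,\dots,q$, project onto the half-plane of angles $[j\phi,j\phi+\pi]$. This fixes $e(\pi)$ and maps $e((j-1)\phi)$ to $\cos\phi\cdot e(j\phi)$. Then apply the mirror images of these $q$ projections in the vertical axis, all of which fix $e(\pi/2)$.

The result is $(0,|t|\cos^q\phi)$. Hence $|t|$ is computed by $2q$ layers at cost $\cos^{-q}\phi$, with any other coordinates carried along unchanged. The cost of $q$ such folds is $\cos^{-q^2}(\pi/2q)$, which is bounded by an absolute constant.

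*Producing a cube.* For each input coordinate $x_i$, start from $t_0=\sqrt d\,x_i$ and compute

$$t_{j+1}=|t_j|-2^{-j-1},\qquad j=0,\dots,q-1.$$

Before each fold, copy $t_j/\sqrt q$ into a new coordinate. Each copy costs $\sqrt{1+1/q}$. Finally, keep only the $D$ copies and apply $u\mapsto\sigma(2\delta-\sigma(u+\delta))$ to each of them. This network has depth at most $2dq^2+2$, width at most $d(q+2)$ and cost at most $c_d$.

Its image on $\mathcal B$ contains $2\delta h$ for every $h\in\{0,1\}^D$. Indeed, given signs $\epsilon_0,\dots,\epsilon_{q-1}$, set $t_q=0$ and $t_j=\epsilon_j(t_{j+1}+2^{-j-1})$. Backward induction shows that, for $j<q$, the number $t_j$ has sign $\epsilon_j$ and

$$2^{-q}\le|t_j|\le2^{-j}-2^{-q}.$$

So every sign pattern occurs with $|t_0|\le1$, and each copy is mapped to $0$ or $2\delta$ according to its sign.

*Orthogonal outputs.* For $a\in\{0,1\}^D$, let $w_a(h)$ be the Hamming distance from $h$ to $a$. On the cube this is an affine function of $h$ with coefficients $\pm1$. Add a hidden layer with neurons

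$$\sigma\big(2\delta(w_a(h)-l)\big),\qquad a\in\{0,1\}^D,\quad l=-1,\dots,D-1.$$

Its matrix acts on $2\delta h$ and has squared Frobenius norm $nD(D+1)$.

Every function $\{0,\dots,D\}\to[-1,1]$ is a combination of the functions $\sigma(w-l)$, with coefficients of absolute value at most $4$. These coefficients are its second differences, after extending it by zero to the left. Thus an output matrix $C$ with $\|C\|_F^2\le32n(D+1)$ produces

$$F(h)=2\delta\Big(\cos\frac{\pi w_a(h)}2,\ \sin\frac{\pi w_a(h)}2\Big)_{a\in\{0,1\}^D}.$$

We have

$$F(h)^TF(h')=4\delta^2\,\mathrm{Re}\sum_a\mathrm i^{\,w_a(h)-w_a(h')}.$$

The sum factors over the $D$ coordinates, and a coordinate where $h$ and $h'$ differ contributes $\mathrm i+\mathrm i^{-1}=0$. The $n$ vectors $F(h)$ are therefore orthogonal, each with norm $2\delta\sqrt n$. Their mean squared distance from any subspace of dimension at most $n/2$ is at least $2\delta^2n$. Hence every $K$-competitor has error at least $\delta\sqrt{2n}$.

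*Normalization.* Add one identically zero neuron to the last hidden layer, and connect it to a new output with weight $\|C\|_F$. This preserves the lower bound. The new output matrix has spectral norm $\|C\|_F$ and stable rank $2$. Every other matrix has rank, and hence stable rank, at most $d(q+2)$.

The total cost is at most $c_dnq^{3/2}$. Dividing the output by this number gives cost at most $1$ and error at least

$$\frac{\delta\sqrt{2n}}{c_dnq^{3/2}}\ge\frac{n^{-1/2-1/d}}{c_dq^2}.$$

Since $n\le c_dK$ and $q\le c_d\log K$, the theorem follows. $\square$
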